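# A Direct Proof of the Basis Bound for Pseudoconvex Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Olsson, Enqvist and Kahl showed that every basis of a min-max problem with finitely many pseudoconvex residuals in $n$ variables has at most $n+1$ elements. We prove this in a few lines from the definition of pseudoconvexity and the fact that $n+2$ vectors in $\mathbb{R}^{n+1}$ are linearly dependent. The proof evaluates one gradient at one point. It uses no optimality conditions, no theorem on convex sets and no minimizer.

The argument shortens Radon's proof of Helly's theorem, which gives the simplest earlier route known to us. We also give a second proof, by counting dimensions, which avoids Radon's idea but needs a standard fact about null sets.

## 1. Introduction

Fitting a transformation to correspondences that contain outliers appears to require a search over exponentially many subsets. Olsson, Enqvist and Kahl [11] showed that polynomially many suffice when the number $n$ of parameters is fixed, the residuals are pseudoconvex, and optimal transformations exist and are unique. The reason is their main theorem [11, Theorem 3.7]: a minimal set of residuals that determines the min-max error has at most $n+1$ elements.

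The usual proofs first translate the problem into a statement about convex sets, and then apply the theorem of Carathéodory or of Helly. Here we show that the translation can be skipped. If a basis had $n+2$ or more elements, one could write down a point at which the largest residual violates the inequality that defines pseudoconvexity.

In summary, our contribution is a self-contained proof of the full theorem that has fewer steps and prerequisites than the earlier proofs we know, once the results they quote are included. The size of the gain should be stated plainly. It is substantial compared with [11]. Compared with the route through Helly's theorem it is modest, since we keep Radon's idea and remove the convexity arguments around it. Our second proof rests on a different idea, but we do not claim that it is more elementary.

### 1.1. Related Work

The proof in [11] quotes a multiplier rule from [12], which places the origin in the convex hull of the active gradients at an optimum. Carathéodory's theorem then selects at most $n+1$ gradients, and the converse of the multiplier rule finishes the argument. For linear residuals the bound is classical in Chebyshev approximation, see [1, Lemma 1]. A short proof for convex functions was given by Drezner [3].

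In computational geometry such bounds are usually derived from Helly's theorem, see [2, Section 6.5.1] and, for quasiconvex programs, [5]. This applies here because pseudoconvex functions have convex sublevel sets [9]. The shortest proof of Helly's theorem [7] that we know is Radon's [14]. A recent account, with a minimal subfamily in place of induction, is [17, Lemma 3]. Other treatments use convex analysis and optimization [10, 13] or cover special cases [6]. The basic theorems on convex sets are collected in [8].

Radon's proof is the closest earlier work. From it we take the points obtained by leaving out one constraint, their affine dependence, and the use of its signs. The point $t$ in our proof is their Radon point. Section 4 compares the arguments step by step.

The second proof also has familiar ingredients. Perturbation into general position is a standard device [4]. The descent step is essentially the observation of Sim and Hartley [16] that an inactive residual can be removed. We have not seen the two combined to prove this bound.

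## 2. Problem Formulation

Let $H$ be a set of $m$ correspondences. Transformations are parameterized by $t\in D$, where $D\subseteq\mathbb{R}^n$ is nonempty, open and convex. The theorem in [11] is stated for $D=\mathbb{R}^n$, and a general $D$ allows for positive depth constraints. Each $i\in H$ has a residual $r_i:D\to\mathbb{R}$. Given a tolerance $\alpha$, the task is

$$
\max_{I\subseteq H,\ t\in D}|I|\qquad\text{s.t.}\quad r_i(t)\le\alpha\quad\forall i\in I. \tag{1}
$$

A function $r$ is *pseudoconvex* if it is differentiable and, for all $s,t\in D$,

$$
r(s)<r(t)\quad\Longrightarrow\quad\nabla r(t)^T(s-t)<0. \tag{2}
$$

For $S\subseteq H$ we write

$$
\mu(S)=\inf_{t\in D}\ \max_{i\in S}\ r_i(t),\qquad \mu(\emptyset)=-\infty. \tag{3}
$$

Removing elements from $S$ cannot increase $\mu(S)$.

**Example 2.1. Registration and reprojection errors.** The residuals in the examples of [11] have the form $r(t)=\|At+b\|/(c^Tt+d)$, with the denominator positive on $D$. Suppose that $r(s)<r(t)=\rho$. Then $\rho>0$, so the convex function $h(x)=\|Ax+b\|-\rho\,(c^Tx+d)$ is differentiable at $t$. Since $h(s)<0=h(t)$, we have $\nabla h(t)^T(s-t)<0$. As $\nabla r(t)=\nabla h(t)/(c^Tt+d)$, condition (2) holds. Differentiability may fail where $r=0$, but this does not affect the proof in Section 3.2.

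## 3. Theory

We first recall what a basis is and record the one consequence of the definition that is needed.

### 3.1. Bases and Witnesses

**Definition 3.2.** A set $B\subseteq I$ is a *basis* of $I$ if $\mu(B)=\mu(I)$ and no proper subset of $B$ has this value.

Let $B$ be a basis with at least two elements, and put $\mu=\mu(B)$. For each $i\in B$ we have $\mu(B\setminus\{i\})<\mu$. Hence there is a point $t_i\in D$, which we call a *witness*, with

$$
r_j(t_i)<\mu\qquad\text{for all } j\in B\setminus\{i\}. \tag{4}
$$

### 3.2. Main Theorem

**Theorem 3.3.** *Let $r_i$, $i\in I$, be finitely many pseudoconvex functions on a nonempty open convex set $D\subseteq\mathbb{R}^n$. Then every basis $B$ of $I$ satisfies $|B|\le n+1$.*

*Proof.* Suppose that $|B|\ge n+2$, and take witnesses as in (4). The vectors $(t_i,1)\in\mathbb{R}^{n+1}$, $i\in B$, are linearly dependent, so there is $a\ne0$ with $\sum a_it_i=0$ and $\sum a_i=0$. The weighted mean $t=\sum|a_i|t_i\big/\sum|a_i|$ lies in $D$ and satisfies

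$$
\sum_i a_i(t_i-t)=0,\qquad \sum_i|a_i|(t_i-t)=0. \tag{5}
$$

By the definition of $\mu$, some $j\in B$ has $r_j(t)\ge\mu$. Replacing $a$ by $-a$ does not change $t$, so we may assume that $a_j\le0$. Adding the two equations in (5) and multiplying by $\tfrac12\nabla r_j(t)^T$ gives

$$
\sum_{i:\ a_i>0}a_i\,\nabla r_j(t)^T(t_i-t)=0. \tag{6}
$$

This sum is nonempty, because $a\neq0$ and $\sum a_i=0$. Each of its terms has $i\ne j$, hence $r_j(t_i)<\mu\le r_j(t)$, and is therefore negative by (2). This is a contradiction. □

Taking $D=\mathbb{R}^n$ gives Theorem 3.7 of [11]. The optimal solution assumed there was not used.

*Remark.* The only gradient in the proof is taken at a point where $r_j$ is not minimal. The theorem therefore also holds for residuals that satisfy (2) and are differentiable away from their minimizers, such as those of Example 2.1.

### 3.3. The Polynomial Bound

For completeness we derive the consequence for problem (1), following [11] and making the existence and uniqueness assumptions explicit.

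**Algorithm 3.4.** For each $S\subseteq H$ with $1\le|S|\le n+1$:

- Compute a minimizer $t_S$ of $\max_{i\in S}r_i$, if there is one.
- Count the indices $i\in H$ with $r_i(t_S)\le\alpha$.

Return a point with the highest count, together with its inliers.

**Corollary 3.5.** *Let the residuals be pseudoconvex. Suppose that (1) has a nonempty optimal set $I$ such that $\mu(I)$ is attained and some basis $B$ of $I$ has a unique min-max solution. Then Algorithm 3.4 solves (1). For fixed $n$ it uses $O(m^{n+1})$ min-max problems of size at most $n+1$ and $O(m^{n+2})$ further residual evaluations.*

*Proof.* Let $t^*$ attain $\mu(I)$, and note that $\mu(I)\le\alpha$. Since $\max_{i\in B}r_i(t^*)\le\mu(I)=\mu(B)$, the point $t^*$ is the unique solution for $B$. By Theorem 3.3 the algorithm examines $B$, and it then counts every element of $I$ as an inlier. The operation counts follow from the number of subsets examined. □

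### 3.4. A Second Proof

The bound can also be explained by counting dimensions. At the optimum of a basis all residuals are equal, and this remains true when they are shifted by small constants. But $n+2$ generically shifted functions of $n$ variables are never all equal.

We use one standard fact: *if $U\subseteq\mathbb{R}^p$ is open, $\Phi:U\to\mathbb{R}^q$ is differentiable and $p<q$, then $\Phi(U)$ has measure zero.* This follows from [15, Lemma 7.25], applied to the null set $U\times\{0\}\subseteq\mathbb{R}^q$.

*Second proof of Theorem 3.3.* Suppose that $|B|\ge n+2$. Take witnesses, and choose $\delta>0$ so that $r_j(t_i)<\mu-\delta$ whenever $i\neq j$. The map $(t,z)\mapsto(z-r_j(t))_{j\in B}$ on $D\times\mathbb{R}$ has only $n+1$ variables, so it misses some $\varepsilon\in[0,\delta]^B$. Thus there is no point at which the functions $f_j=r_j+\varepsilon_j$ are all equal.

Let $t$ minimize $\max_{j\in B}f_j$ over the compact convex hull of the witnesses, and let $z\ge\mu$ be the minimum value. Some $i\in B$ has $f_i(t)<z$. Every $j$ with $f_j(t)=z$ then differs from $i$ and satisfies $r_j(t)\ge\mu-\delta>r_j(t_i)$. By (2), a sufficiently small step from $t$ towards $t_i$ decreases all these $f_j$. The others stay below $z$ by continuity. The step remains in the hull and lowers the maximum, a contradiction. □

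## 4. Comparison

The simplest earlier proof known to us applies Helly's theorem to the sets $C_j=\{t: r_j(t)<\mu\}$, $j\in B$, which have no common point. Written out for a basis with $|B|\ge n+2$, it has five steps.

1. Deduce from (2) that each $C_j$ is convex.
2. Choose witnesses $t_i$ and an affine dependence among them.
3. Split the dependence by sign and normalize both halves. This gives two disjoint groups of witnesses whose convex hulls share a point.
4. Use that a convex set contains the convex hull of any finite subset, which follows from the definition by induction.
5. For each $j$, take the group that omits the index $j$, and conclude that the shared point lies in $C_j$.

The proof in Section 3.2 keeps step 2. It replaces steps 3 and 5 by the identity (6) for a single index, and it omits steps 1 and 4. Table 1 lists the ingredients.

| Ingredient | Proof in [11] | Helly–Radon | Section 3.2 |
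|---|:-:|:-:|:-:|
| Existence of a minimizer | yes | no | no |
| Multiplier rule and its converse | yes | no | no |
| Carathéodory's reduction | yes | no | no |
| Convexity of sublevel sets | no | yes | no |
| Convex hulls | yes | yes | no |
| Witnesses | no | yes | yes |
| An affine dependence and its signs | yes | yes | yes |

Table 1. *Ingredients for $D=\mathbb{R}^n$, including those in the standard proofs of the theorems of Carathéodory and Helly.*

The Helly route has the advantage of covering all quasiconvex residuals. It is also shorter if Helly's theorem and step 1 are simply quoted. However, Helly's theorem contains the whole difficulty, since it is in turn a consequence of Theorem 3.3. To see this, one minimizes the largest distance to the sets, a device that goes back to Rademacher and Schoenberg [13].

**Corollary 4.6 (Helly).** *Let $C_1,\dots,C_m\subseteq\mathbb{R}^n$ be convex. If every nonempty subfamily of at most $n+1$ sets has a common point, then all the sets do.*

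*Proof.* Choose a common point for each such subfamily, and let $P_i\subseteq C_i$ be the convex hull of the chosen points that lie in $C_i$. The functions $r_i(t)=\operatorname{dist}(t,P_i)^2$ are convex and differentiable, hence pseudoconvex. Their maximum attains its minimum, because it is continuous and the $P_i$ are bounded. A basis has at most $n+1$ elements, so its value is zero. The minimizer therefore lies in every $P_i$. □

## 5. Conclusions

For pseudoconvex residuals, the bound $n+1$ on the size of a basis follows from one linear dependence and the defining inequality for one residual at one point. This removes the optimality theory from the proof in [11], and the convex sets from the proof through the theorems of Helly and Radon. The second proof gives another reading of the number $n+1$: it counts the unknowns, $n$ parameters and one error level, that are available for making all the residuals of a basis equal.

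## References

[1] T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: Easy or hard? arXiv:1802.06464, 2018.

[2] J. A. De Loera, X. Goaoc, F. Meunier, and N. Mustafa. The discrete yet ubiquitous theorems of Carathéodory, Helly, Sperner, Tucker, and Tverberg. arXiv:1706.05975, 2017.

[3] Z. Drezner. On minimax optimization problems. *Mathematical Programming*, 22:227–230, 1982.

[4] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graphics*, 9(1):66–104, 1990.

[5] D. Eppstein. Quasiconvex programming. arXiv:cs/0412046, 2004.

[6] E. L. Grinberg. Helly's theorem – a very early introduction. arXiv:2604.01237, 2026.

[7] E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresber. Deutsch. Math.-Verein.*, 32:175–176, 1923.

[8] F. R. Kschischang. The theorems of Carathéodory, Radon, and Helly. Notes, University of Toronto, 2021.

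[9] O. L. Mangasarian. Pseudo-convex functions. *J. SIAM Control*, 3(2):281–290, 1965.

[10] H. Martini, N. M. Nam, and A. Robinson. On the equivalence of the theorems of Helly, Radon, and Carathéodory via convex analysis. *J. Convex Analysis*, 22(2):591–601, 2015.

[11] C. Olsson, O. Enqvist, and F. Kahl. A polynomial-time bound for matching and registration with outliers. In *Proc. Conf. Computer Vision and Pattern Recognition*, 2008.

[12] C. Olsson, A. Eriksson, and F. Kahl. Efficient optimization for $L_\infty$-problems using pseudoconvexity. In *Proc. Int. Conf. Computer Vision*, 2007.

[13] H. Rademacher and I. J. Schoenberg. Helly's theorems on convex domains and Tchebycheff's approximation problem. *Canadian J. Mathematics*, 2:245–256, 1950.

[14] J. Radon. Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen*, 83:113–115, 1921.

[15] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

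[16] K. Sim and R. Hartley. Removing outliers using the $L_\infty$-norm. In *Proc. Conf. Computer Vision and Pattern Recognition*, pages 485–492, 2006.

[17] E. Zambrini Cruzeiro and N. Gisin. How many settings can a tight Bell inequality require? arXiv:2611.37893, 2026.
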